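# Exactness and Minimax Transfer Rates for Min-Sliced Transport Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliced transport plan matches two distributions by sorting both with one scalar function, the slicer. We determine how close such plans can come to optimal transport (OT), and how much is lost when the slicer is frozen and applied to new data. For absolutely continuous measures, a single injective slicer reproduces the optimal plan exactly, however the supports overlap. For the quadratic cost and atomless measures on $[0,1]^d$, $d\ge2$, the best slicer has worst-case excess cost $B^{-1/(d+2)}$ on fresh mini-batches of size $B$, and $\tau^{2/(d+2)}$ under a total variation shift of size $\tau$. Both rates are sharp up to logarithmic factors, and the upper bounds need no regularity of the measures or the plan. For mutually singular measures the sharp mini-batch rate is $B^{-1/d}$, so sharing a slicer between overlapping distributions costs two dimensions. Adding input noise gives a Hölder transfer guarantee in Wasserstein distance for arbitrary measures.

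## 1 Introduction

Optimal transport on the line is solved by sorting. Sliced transport plans carry this over to $\mathbb R^d$: source and target points are ranked by a function $f$, and points of equal rank are paired. The construction was developed for linear $f$ in [16, 13, 12, 18] and for nonlinear $f$ in [5]. Choosing $f$ to minimize the cost of the resulting plan gives the min-Sliced Transport Plan (min-STP).

Liu, Akbari, Díaz Martín, NaderiAlizadeh and Kolouri [11] proposed training a slicer once, on mini-batches, and reusing it on related problems. Each new problem then requires only two sorts. For discrete measures, they proved that minimizers of a smoothed objective are stable under small perturbations. They also compared the mini-batch and full-batch objectives of a fixed slicer, with constants that depend on the slicer and the data.

These guarantees compare sliced plans with other sliced plans. They leave open whether a reusable slicer is ever close to OT, and the known comparisons with OT do not settle this. Linear slicers are exact for generic point clouds when the dimension is at least about twice the number of points [13]. For the distance cost, Díaz Martín et al. [7] showed that a Kantorovich–Rubinstein potential is an exact slicer, provided a second transport problem selects among the slice-optimal couplings. Sorting along a Hilbert curve [2, 10] has known sampling rates, but its limit is generally not optimal. Mini-batch OT does converge to the optimum [3], but it solves an assignment problem on every batch.

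The difficulty is that one order must serve both measures. Where the supports overlap, the position of a point determines both where it sends mass and where it receives mass from. The slicer is therefore constrained by all the *iterates* of the optimal map. Our results come from studying this dynamical system. A Kantorovich potential decreases along its orbits, which makes accurate slicers possible. The orbits can nevertheless be chaotic for long periods, which limits how well any slicer transfers.

**Contributions.**

1. Every invertible optimal map is induced by one injective slicer (Theorem 3.1).
2. We find the minimax rates, up to logarithms, for transfer under total variation shift and for fresh mini-batches (Theorems 3.3 and 3.4). The benchmark is exact OT, and the lower bounds hold for every slicer.
3. We prove a quantitative transfer guarantee under Wasserstein shift, uniformly over all measures on the cube (Corollary 3.7).

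## 2 Preliminaries

Throughout, $d\ge2$, $\mathcal X=[0,1]^d$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants depending only on $d$. We write $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$ and fix a Borel injection $\iota:\mathbb R^d\to(0,1)$.

**Definition 2.1. Optimal transport.** For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, $\mathrm{OT}_p^p(\mu,\nu)$ is the minimum of $\int\|x-y\|^p\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$.

For $p=2$ and measures on $\mathcal X$, Kantorovich duality [19, Theorem 5.10] gives continuous potentials with
$$\phi(x)=\min_{y\in\mathcal X}\{\|x-y\|^2-\psi(y)\},\qquad \psi(y)=\min_{x\in\mathcal X}\{\|x-y\|^2-\phi(x)\},$$
and $\int\phi\,d\mu+\int\psi\,d\nu=\mathrm{OT}_2^2(\mu,\nu)$. We normalize them so that $|\phi|,|\psi|\le C$. The *gap*
$$D(x,y):=\|x-y\|^2-\phi(x)-\psi(y)$$
takes values in $[0,C]$. For a coupling $\gamma$ of $(\mu,\nu)$, the integral $\int D\,d\gamma$ equals its excess cost. For a coupling of any other pair on $\mathcal X$, it is an upper bound on the excess cost, by weak duality.

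### 2.1 Sliced Transportation Plans

Let $\mathcal I$ be the set of injective Borel slicers. For $f\in\mathcal I$, put
$$F^f_\mu(s)=\mu(f\le s),\qquad X^f_\mu=f^{-1}\circ(F^f_\mu)^{-1}.$$
The curve $X^f_\mu$ is defined almost everywhere on $(0,1)$, is Borel by the Lusin–Souslin theorem, and has law $\mu$.

**Definition 2.2. Sliced transportation plan** [11]. The plan $\gamma_f(\mu,\nu)$ is the law of $(X^f_\mu(t),X^f_\nu(t))$ for uniform $t\in(0,1)$. Its cost is $\mathrm{STP}_p^p(\mu,\nu;f)$.

**Definition 2.3. Regret.** Draw $B$ points from $\mu$ and $B$ points from $\nu$, all independently, and sort each batch by $f$. The population mini-batch objective of [11] is
$$J_B(\mu,\nu;f):=\mathbb E\,\frac1B\sum_{i=1}^B\|x^f_{(i)}-y^f_{(i)}\|^2 .$$
The *mini-batch regret* and the *transfer regret* of $(\mu,\nu)$ are
$$\mathcal R_B(\mu,\nu):=\inf_{f\in\mathcal I}J_B(\mu,\nu;f)-\mathrm{OT}_2^2(\mu,\nu),$$
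$$\mathcal T_\tau(\mu,\nu):=\inf_{f\in\mathcal I}\ \sup_{\mu',\nu'}\big[\mathrm{STP}_2^2(\mu',\nu';f)-\mathrm{OT}_2^2(\mu',\nu')\big].$$
The supremum is over $\mu',\nu'\in\mathcal P(\mathcal X)$ with $\mathrm{TV}(\mu,\mu')+\mathrm{TV}(\nu,\nu')\le\tau$.

## 3 Method and Theoretical Results

### 3.1 Exactness

**Theorem 3.1.** *Let $p\ge1$ and $\mu,\nu\in\mathcal P_p(\mathbb R^d)$. Let $T$ be an optimal map that is injective on a set of full $\mu$-measure. Then there is $f\in\mathcal I$ with*
$$f\circ T=\max(f,2f)\qquad\mu\text{-a.e.}$$
*Consequently $\gamma_f(\mu,\nu)=(\mathrm{id},T)_\#\mu$, and $\min_{f\in\mathcal I}\mathrm{STP}_p(\mu,\nu;f)=\mathrm{OT}_p(\mu,\nu)$.*

The hypothesis holds whenever $p>1$ and both measures are absolutely continuous [9]. For atomless measures it is also necessary for the last conclusion, since every $\gamma_f$ is then induced by an invertible map.

The proof, in Appendix A, follows the classical construction of solutions to Abel's equation from a fundamental domain. The Kantorovich potential supplies that domain. The resulting slicer is very irregular and comes with no stability estimate, so transfer requires a different construction.

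### 3.2 Transferability

Given a reference pair $(\mu,\nu)$ and a new pair $(\mu',\nu')$, define the *rank discrepancy*
$$\Delta_f:=\|F^f_{\mu'}-F^f_\mu\|_\infty+\|F^f_{\nu'}-F^f_\nu\|_\infty .$$
Write $\omega(a):=(a\log(2/a))^{2/(d+2)}$.

**Theorem 3.2.** *Let $\mu,\nu\in\mathcal P(\mathcal X)$ be atomless, with gap $D$, and let $a\in(0,1]$. There is $f\in\mathcal I$ such that, for all $\mu',\nu'\in\mathcal P(\mathcal X)$,*
$$\mathrm{STP}_2^2(\mu',\nu';f)-\mathrm{OT}_2^2(\mu',\nu')\ \le\ \int D\,d\gamma_f(\mu',\nu')\ \le\ C\,\omega(a)\Big(1+\frac{\Delta_f}{a}\Big)^2 .$$

*Proof sketch.* Partition $\mathcal X$ into about $h^{-d}$ cells, such that points of one cell have nearly interchangeable partners both as sources and as targets. Decompose the cells into chains of pieces, where the source mass of each piece equals the target mass of the next. List the chains one after another. The decrease of the potential bounds the sum of squared steps along a chain. After repeated cutting and recombination, about $h^{-d}$ chains remain, and a rank error of size $a$ costs $O(a)$ on each. The regret is therefore about $h^2+ah^{-d}$. See Appendix B. ∎

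Taking $(\mu',\nu')=(\mu,\nu)$ and $a\to0$ shows that $\inf_f\mathrm{STP}_2=\mathrm{OT}_2$ for every atomless pair on $\mathcal X$, even if no optimal map exists.

Call $(\mu,\nu)$ *regular* if both measures have bounded densities and $\nu=T_\#\mu$, where $T=\nabla u$ and $T-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathbb R^d$. The map $T$ is then optimal and bi-Lipschitz.

**Theorem 3.3 (Minimax transfer rate).** *For all atomless $\mu,\nu\in\mathcal P(\mathcal X)$ and $0<\tau\le1/3$,*
$$\mathcal T_\tau(\mu,\nu)\le C\,\big(\tau\log(1/\tau)\big)^{2/(d+2)} .$$
*There is a regular pair $(\mu^\star,\nu^\star)$ on $\mathcal X$ such that, for all these $\tau$,*
$$\mathcal T_\tau(\mu^\star,\nu^\star)\ge c\,\tau^{2/(d+2)}\big(\log(1/\tau)\big)^{-C}.$$

### 3.3 Mini-batch Training

**Theorem 3.4 (Minimax mini-batch rate).** *For all atomless $\mu,\nu\in\mathcal P(\mathcal X)$ and $B\ge3$,*
$$\mathcal R_B(\mu,\nu)\le C\,\Big(\frac{\log^2B}{B}\Big)^{1/(d+2)} .$$
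*The pair of Theorem 3.3 satisfies, for all $B\ge3$,*
$$\mathcal R_B(\mu^\star,\nu^\star)\ge c\,B^{-1/(d+2)}(\log B)^{-C}.$$

*Proof sketch.* Sampling gives $\Delta_f$ of order $B^{-1/2}$, so the upper bound follows from Theorem 3.2.

For the lower bound, we build an optimal map whose iterates simulate a horseshoe [17] with narrow gaps, in the spirit of [4]. A slicer with regret $h^2$ induces an order-preserving map that follows these dynamics to accuracy about $h$. That map realizes about $h^{-d}$ left/right itineraries. Since it preserves order, the order must cross a gap about $h^{-d}$ times. Each crossing costs about $B^{-1/2}$ on a fresh batch. Hence $h^2\gtrsim h^{-d}B^{-1/2}$, up to logarithms. See Appendix C. ∎

Solving each batch exactly has bias $O(B^{-2/\max(d,4)}\log B)$ [6]. This is of smaller order, so the exponent in Theorem 3.4 is unchanged if regret is measured against mini-batch OT.

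The two extra dimensions are caused by overlap.

**Proposition 3.5.** *If $\mu,\nu\in\mathcal P(\mathcal X)$ are atomless and mutually singular, then $\mathcal R_B(\mu,\nu)\le CB^{-1/d}$. Every regular pair satisfies $\mathcal R_B(\mu,\nu)\ge c'B^{-1/d}$, where $c'>0$ depends on $d$ and the density bound.*

Uniform measures on two disjoint translates of a cube satisfy both hypotheses. The same proof gives the rate $B^{-1/d}$ for every atomless pair if source and target may use different slicers.

### 3.4 Smooth and Noisy Slicers

A *noisy slicer* scores each point $x$ by $f(x,\xi)$, where $f$ is Borel and $\xi$ is drawn afresh from a fixed law. We extend $J_B$ to such slicers by breaking ties uniformly at random.

**Proposition 3.6.** *For atomless $\mu,\nu\in\mathcal P(\mathcal X)$, the infimum of $J_B$ is the same over (a) $\mathcal I$, (b) any class of continuous functions whose positive multiples are dense in $C(\mathcal X)$, and (c) all noisy slicers.*

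Theorem 3.4 therefore holds for the bounded Lipschitz class used in [11], and for universal families of neural networks.

Without noise, shared atoms are an obstruction. Let $\nu$ be uniform on the center and vertices of an equilateral triangle of circumradius $R$. Obtain $\mu$ by moving mass $\varepsilon=1/30$ from each vertex to the center. The optimal cost is $3\varepsilon R^2$, whereas every order moves mass at least $4\varepsilon$ over a distance at least $R$. Input noise removes this obstruction and also handles Wasserstein perturbations.

**Corollary 3.7.** *Let $\mu,\nu\in\mathcal P(\mathcal X)$ be arbitrary, $\tau\in(0,1]$ and $B\ge1$. There is a noisy slicer $f$ such that*
$$J_B(\mu',\nu';f)-\mathrm{OT}_2^2(\mu',\nu')\le C\,\omega\big(\max\{\tau^{(d+2)/(d+4)},B^{-1/2}\}\big)$$
*for all $\mu',\nu'\in\mathcal P(\mathcal X)$ with $\mathrm{OT}_1(\mu,\mu')+\mathrm{OT}_1(\nu,\nu')\le\tau$.*

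Up to a logarithm, the bound is $\tau^{2/(d+4)}+B^{-1/(d+2)}$. The reference measures may be finite training sets, with $\mu',\nu'$ the populations or shifted versions of them.

## 4 Conclusion

A shared slicer loses nothing on a fixed pair of densities. The loss appears when it is reused, and in the worst case it is $B^{-1/(d+2)}$ on mini-batches and $\tau^{2/(d+2)}$ under total variation shift, up to logarithms. These results describe the best possible slicer. They do not show that gradient training finds it. We leave open the logarithmic factors, the rates for other costs and for densities bounded below, and whether the Wasserstein exponent in Corollary 3.7 is sharp.

## A Exactness

*Proof of Theorem 3.1.* By [19, Theorem 5.10], there are Borel functions $\phi,\psi:\mathbb R^d\to[-\infty,\infty)$ with $\phi(x)+\psi(y)\le\|x-y\|^p$ everywhere, and with equality at $(x,Tx)$ for $\mu$-a.e. $x$. Choose a Borel set $A$ of full measure on which this equality holds and $T$ is injective. If both $x$ and $Tx$ lie in $A$, then $\phi(Tx)+\psi(Tx)\le0$ gives
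$$\phi(Tx)\le\phi(x)-\|x-Tx\|^p, \tag{1}$$
with all terms finite.

Let $A'=\{x\in A:Tx\ne x\}$ and $\Omega=A'\cup T(A')$. By injectivity, $\Omega$ is disjoint from $A\setminus A'$. By the Lusin–Souslin theorem, $\Omega$ and the inverse of $T|_{A'}$ are Borel.

The arrows $x\to Tx$, for $x\in A'$, form a graph on $\Omega$ with in-degree and out-degree at most one. By (1) it has no cycles, so its components are paths. Choose a base point on each path as follows.

- If the path has a first point, take it.
- Otherwise, if it has a last point, take that.
- Otherwise the path is bi-infinite, and $\phi$ strictly decreases along it. In a fixed enumeration of $\mathbb Q$, take the first $q$ such that $\phi(x)>q\ge\phi(Tx)$ for some $x$ on the path. This $x$ is unique, and we take it.

Each $x\in\Omega$ is uniquely $T^{k(x)}b(x)$, with $k(x)\in\mathbb Z$ and $b(x)$ a base point. The rules involve countably many Borel conditions on iterates, so $k$ and $b$ are Borel. Define
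$$f(x)=2^{\,k(x)+\iota(b(x))}\ \text{ on }\Omega,\qquad f(x)=-\iota(x)\ \text{ elsewhere}.$$
This function is injective. On $A'$ we have $f\circ T=2f>0$, and on $A\setminus A'$ we have $f\circ T=f<0$. Thus $(f,f\circ T)_\#\mu$ lies on the graph of the increasing function $s\mapsto\max(s,2s)$. It is therefore the monotone coupling of $f_\#\mu$ and $f_\#\nu$, and its unique lift is $(\mathrm{id},T)_\#\mu$. ∎

## B Upper Bounds

Fix atomless $\mu,\nu\in\mathcal P(\mathcal X)$, an optimal plan $\gamma^*$, and $a,h\in(0,1]$. Expanding the squares gives
$$D(x,y')+D(x',y)-D(x,y)-D(x',y')=2\langle x-x',y-y'\rangle. \tag{2}$$

We use the *purification theorem* of [8]. If $\chi_1,\dots,\chi_k\ge0$ are Borel and sum to one on a Borel set $A$, then $A$ has a Borel partition $A_1,\dots,A_k$ with
$$\mu(A_i)=\int_A\chi_i\,d\mu,\qquad\nu(A_i)=\int_A\chi_i\,d\nu .$$
We may also require $A_i\subset\{\chi_i>0\}$, by applying the theorem separately on each set where $\{i:\chi_i>0\}$ is constant.

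**1. Cells adapted to both roles.**

The next lemma uses a three-point version of Minty's parametrization of monotone sets [15, 1].

**Lemma B.1.** *There is a Borel partition of $\mathcal X$ into $M\le Ch^{-d}$ cells $A_v$ of diameter at most $h$, and a coupling $\pi$ of $\mu_v:=\mu(A_v)$ and $\nu_v:=\nu(A_v)$, such that*
$$\pi_{vv'}>0\ \Longrightarrow\ D\le3h^2\text{ on }A_v\times A_{v'} .$$

*Proof.* Call $(x^-,x,x^+)$ a *triple* if $D(x^-,x)=D(x,x^+)=0$, and give it the coordinate $z=x^-+x+x^+$. For two triples, (2) yields
$$\langle x-\tilde x,z-\tilde z\rangle=\|x-\tilde x\|^2+\tfrac12\Sigma,$$
where $\Sigma=D(x,\tilde x^+)+D(\tilde x,x^+)+D(x^-,\tilde x)+D(\tilde x^-,x)$. Hence
$$\|z-\tilde z\|\le h\ \Longrightarrow\ \|x-\tilde x\|\le h\ \text{ and }\ \Sigma\le h^2/2. \tag{3}$$

Disintegrate $\gamma^*=\mu(dx)\,k^+(x,dy)=\nu(dy)\,k^-(y,dx)$. The compact set $\{D=0\}$ has nonempty sections in both variables. After a change on null sets, using a Borel selection, both kernels are concentrated on these sections at every point of $\mathcal X$.

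Partition $[0,3]^d$ into $M\le Ch^{-d}$ boxes $Z_v$ of diameter at most $h$. Let $\chi_v(x)$ be the probability that $x^-+x+x^+\in Z_v$, for independent $x^\pm\sim k^\pm(x,\cdot)$. Purify $(\chi_v)$ to obtain the cells. Every point of $A_v$ is the middle of a triple with coordinate in $Z_v$, so $\operatorname{diam}A_v\le h$ by (3).

Draw $(x_0,y_0)\sim\gamma^*$, and then independently $x_0^-\sim k^-(x_0,\cdot)$ and $y_0^+\sim k^+(y_0,\cdot)$. Let $\pi$ be the joint law of the boxes containing $x_0^-+x_0+y_0$ and $x_0+y_0+y_0^+$. Its marginals are $(\mu_v)$ and $(\nu_v)$. If $\pi_{vv'}>0$, fix an outcome realizing $(v,v')$. For $x\in A_v$ and $y\in A_{v'}$, (2) and (3) give
$$D(x,y)=D(x,y_0)+D(x_0,y)-2\langle x-x_0,y-y_0\rangle\le3h^2 .\qquad∎$$

Let $V$ index the cells with $\mu_v+\nu_v>0$, and pick a point $x_v\in A_v$ for each $v\in V$. Call $(v,v')$ an *edge* if $\pi_{vv'}>0$. Loops are allowed.

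For two edges $(v,v')$ and $(\tilde v,\tilde v')$, let $x\in A_v$ and $y\in A_{\tilde v'}$. Applying (2) with $x'=x_{\tilde v}$ and $y'=x_{v'}$ gives
$$D(x,y)\le6h^2+\|x-x_{\tilde v}\|^2+\|y-x_{v'}\|^2\le10h^2+2\big\|(x_v,x_{v'})-(x_{\tilde v},x_{\tilde v'})\big\|^2. \tag{4}$$

**2. Chains.**

Put $n=\lceil h^{-2}\rceil$. A *chain* $\kappa$ consists of indices $v_1,\dots,v_k\in V$, with $1\le k\le n$, and weights $w_1,\dots,w_k>0$. For each $e<k$ we require that $(v_e,v_{e+1})$ is an edge and that
$$w_e\mu_{v_e}=w_{e+1}\nu_{v_{e+1}}=:m_e .$$
We call $e$ a *link* of mass $m_e>0$. The weight $w_j$ is the fraction of cell $v_j$ used at position $j$. A chain has the following attributes.

- Its *load* is the vector $\sum_jw_j\mathbf e_{v_j}\in\mathbb R^V$.
- Its *size* is $\sum_jw_j(\mu_{v_j}+\nu_{v_j})$, a linear function of the load.
- Its *entry* and *exit masses* are $w_1\nu_{v_1}$ and $w_k\mu_{v_k}$. Their sum is its *boundary* $\partial\kappa$.
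- Its *profile* is a step function $q$ on $[0,\ell)$, where $\ell=\sum_em_e$. It equals $q_e=(x_{v_e},x_{v_{e+1}})$ on consecutive half-open intervals $I_e$ of length $m_e$.

Multiplying all weights by $\theta>0$ gives a chain $\theta\kappa$.

**Lemma B.2.** *Every chain satisfies $\sum_e\|q_{e+1}-q_e\|^2\le C_0$, where $C_0$ depends only on $d$.*

*Proof.* For an edge $(v,v')$ we have $D(x_v,x_{v'})\le3h^2$ and $D(x_{v'},x_{v'})\ge0$. Subtracting gives
$$\|x_v-x_{v'}\|^2\le3h^2+\phi(x_v)-\phi(x_{v'}).$$
Summing along the chain and using $(n-1)h^2\le1$, we get $\sum_j\|x_{v_{j+1}}-x_{v_j}\|^2\le3+2\|\phi\|_\infty$. Each term occurs at most twice in the sum to be bounded. ∎

**Lemma B.3.** *There is a finite family of chains with total load $\mathbf 1=(1,\dots,1)$ and total boundary $2/n$.*

*Proof.* Set $P(v,v')=\pi_{vv'}/\mu_v$ and $\tilde P(v',v)=\pi_{vv'}/\nu_{v'}$, using $\mathbf 1_{v=v'}$ when the denominator vanishes. These are stochastic matrices on $V$, and
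$$\mu_vP(v,v')=\pi_{vv'}=\nu_{v'}\tilde P(v',v).$$
For each sequence in $V^n$ define
$$w_j=\frac1n\prod_{i<j}\tilde P(v_{i+1},v_i)\prod_{j\le i<n}P(v_i,v_{i+1}).$$
Then $w_j\mu_{v_j}=w_{j+1}\nu_{v_{j+1}}$. The sum of $w_j$ over sequences with $v_j=v$ is $1/n$. This gives the stated totals.

The positions with $w_j>0$ form an interval, and we delete the others. By the balance identity, this does not change the boundary. Finally, suppose $w_j,w_{j+1}>0$ but $\pi_{v_jv_{j+1}}=0$. Then $\mu_{v_j}=\nu_{v_{j+1}}=0$ and $v_j=v_{j+1}$, contrary to the definition of $V$. So every nonempty sequence that remains is a chain. ∎

**3. Cutting a chain.**

A rank error of size $a$ may skip many light links, so Lemma B.2 alone does not control its cost. Define
$$\operatorname{Var}_a(\kappa)=\sup\sum_i\|q(t_i)-q(s_i)\|^2,$$
where the supremum is over $s_1<t_1\le s_2<t_2\le\cdots$ in $[0,\ell)$ with $t_i-s_i\le a$.

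This quantity cannot increase under restriction of the profile, or under scaling by $\theta\ge1$. For a concatenation of two profiles it is at most the sum of the two values plus $2d$, because at most one pair $(s_i,t_i)$ straddles the junction. Call a chain *tame* if $\operatorname{Var}_a\le4C_0+6d$.

*Cutting* at link $e$ replaces a chain by its parts $v_1,\dots,v_e$ and $v_{e+1},\dots,v_k$, with the same weights. This preserves the load and adds $2m_e$ to the total boundary.

**Lemma B.4.** *Every chain can be cut into tame chains at links of total mass at most $a$.*

*Proof.* Collect the links into consecutive groups, closing a group as soon as its $\operatorname{Var}_a$ exceeds $2C_0$. Every group, including a possible unclosed last one, has $\operatorname{Var}_a\le2C_0+2d$.

In a closed group, let $m$ be the smallest link mass and let $\delta\le C_0$ be the sum of squared jumps of the profile. An interval of length $a$ contains at most $1+a/m$ jumps. By Cauchy–Schwarz,
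$$2C_0<(1+a/m)\,\delta\le C_0+a\delta/m,$$
so $m<a\delta/C_0$. Cut at a lightest link of each closed group. By Lemma B.2, the total mass cut is at most $a$. The links of each resulting chain lie within two consecutive groups, so that chain is tame. ∎

**4. Reducing the number of chains.**

**Lemma B.5.** *There is a family of $K\le C\big(M\log(2/a)+h^2/a\big)$ tame chains with total load $\mathbf 1$, each of boundary at most $4a$.*

*Proof.* By Carathéodory's theorem for cones, any finite family can be replaced by positive multiples of at most $M+1$ of its members, with the same total load and total boundary. Call this *compression*. It may destroy tameness of chains that are scaled down, so we iterate.

Compress the family of Lemma B.3, and split each resulting $\kappa$ into $\max(1,\lceil\partial\kappa/a\rceil)$ equal scaled copies. This gives at most $M+1+2h^2/a$ chains, which we call *active*. Active chains will always have entry and exit masses at most $a$. Repeat the following round.

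1. Cut all active chains using Lemma B.4. The resulting chains are tame, with entry and exit masses at most $a$.
2. Retire the $2(M+1)$ chains of largest size, or all of them if there are fewer.
3. Compress the rest to chains $\theta\kappa$. Those with $\theta<1$ form the new active family. Split each of the others into $j=\max(1,\lfloor\theta\,\partial\kappa/(2a)\rfloor)$ equal copies, and retire these.

In step 3 we have $\partial\kappa\le2a$ and $\theta\geq 1$, so $j\le\theta$. Each retired copy $(\theta/j)\kappa$ is therefore tame, and its boundary is at most $4a$.

The new active family has at most $M+1$ members, none larger than any chain retired in step 2. The total active size thus at least halves in each round. It starts at $2$, so after $R=\lceil\log_2(2/a)\rceil$ rounds it is at most $a$. Replace the remaining active family by at most $M$ one-cell chains with the same total load. These are tame, and their total boundary equals their total size.

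It remains to count the retired chains. During the rounds, only step 1 changes the total boundary, and it adds at most $2a$ per active chain. The total boundary is therefore at most
$$\beta:=2h^2+2a\big(2h^2/a+R(M+1)\big).$$
The number of retired chains is at most $3(M+1)R+\beta/(2a)$, which gives the claim. ∎

**5. Construction of the slicer.**

*Proof of Theorem 3.2.* Take the family of Lemma B.5. The *imbalance* of a chain is $\sum_jw_j(\mu_{v_j}-\nu_{v_j})$. It equals the exit mass minus the entry mass, so it lies in $[-4a,4a]$. The imbalances sum to zero. Order the chains so that all partial sums lie in $[-4a,4a]$, by choosing an imbalance of the opposite sign whenever the current sum is nonzero.

The total load is $\mathbf 1$. Purification with constant functions therefore splits the cells into pieces, one for each position of each chain, with masses $(w_j\mu_{v_j},w_j\nu_{v_j})$. List the pieces $P_1,P_2,\dots$ chain by chain, following the order within each chain. Append the union of the null cells as a last piece. Set $f=i+\iota$ on $P_i$.

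Fix $\mu',\nu'$. Write $X'=X^f_{\mu'}$, $Y'=X^f_{\nu'}$ and $r=\Delta_f+8a$. For almost every $t$, if $X'(t)\in P_i$, then $t$ is within $\Delta_f$ of the rank interval $[F^f_\mu(i),F^f_\mu(i+1)]$. The same holds for $Y'$ and $\nu$.

Consider one chain. Let $\alpha$ be the $\mu$-mass of all earlier chains. Let $\alpha'$ be their $\nu$-mass plus the entry mass of this chain. Then $|\alpha-\alpha'|\le8a$. For each link $e$, piece $e$ of the chain occupies the $\mu$-ranks $\alpha+I_e$, and piece $e+1$ occupies the $\nu$-ranks $\alpha'+I_e$.

Let $t=\alpha+s$ with $r<s<\ell-r$. By the preceding observations, $X'(t)\in A_{v_e}$ and $Y'(t)\in A_{v_{e'+1}}$ for links $e,e'$ whose intervals are within $r$ of $s$. By (4),
$$D(X'(t),Y'(t))\le10h^2+2\operatorname{diam}^2q\big([s-2r,s+2r]\cap[0,\ell)\big).$$

Cover $[0,\ell)$ by the blocks $[ia,(i+1)a]\cap[0,\ell)$. The squared diameters of their images under $q$ sum to at most $\operatorname{Var}_a(\kappa)$. Each window above lies in at most $Cr/a$ consecutive blocks, and consecutive blocks share a point. Cauchy–Schwarz gives
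$$\int_0^\ell\operatorname{diam}^2q\big([s-2r,s+2r]\cap[0,\ell)\big)\,ds\le Ca(r/a)^2\operatorname{Var}_a(\kappa)\le Cr^2/a .$$

The values of $t$ not treated by any chain have measure at most $K(2r+4a)$, and there we use $D\le C$. Altogether,
$$\int D\,d\gamma_f(\mu',\nu')\le10h^2+CKr^2/a\le C\big(h^2+ah^{-d}\log(2/a)\big)(1+\Delta_f/a)^2 .$$
Choose $h=(a\log(2/a))^{1/(d+2)}$, which is less than one. ∎

*Proof of the upper bounds in Theorems 3.3 and 3.4.* On the total variation ball we have $\Delta_f\le\tau$, so take $a=\tau$.

For mini-batches, let $\mu',\nu'$ be the empirical measures of the two batches. The empirical averages of the potentials are unbiased, so
$$J_B(\mu,\nu;f)-\mathrm{OT}_2^2(\mu,\nu)=\mathbb E\int D\,d\gamma_f(\mu',\nu'). \tag{5}$$
The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\mathbb P(\|F^f_{\mu'}-F^f_\mu\|_\infty>s)\le2e^{-2Bs^2}$. Hence $\mathbb E\Delta_f^2\le4/B$. Take $a=B^{-1/2}$. ∎

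**6. Mutually singular measures.**

*Proof of the upper bound in Proposition 3.5.* Partition $[0,2]^d$ into $M=(2/h)^d$ dyadic cubes $Z_i$ of side $h$, listed in Hilbert order. The Hilbert curve is $1/d$-Hölder (see [10]), so points of $Z_i$ and $Z_j$ are within $Ch(1+|i-j|)^{1/d}$ of each other.

Split $\mathcal X$ into two Borel sets carrying $\mu$ and $\nu$ respectively. On the first, purify the functions $k^+(x,\{y:x+y\in Z_i\})$ to obtain sets $A_i$. On the second, use $k^-$ in the same way to obtain sets $A'_i$. Then
$$\mu(A_i)=\nu(A'_i)=\gamma^*(x+y\in Z_i).$$
Set $f=i+\iota$ on $A_i\cup A_i'$.

For $x\in A_i$ and $y\in A'_j$, there are $y_0,x_0$ with $D(x,y_0)=D(x_0,y)=0$, $x+y_0\in Z_i$ and $x_0+y\in Z_j$. By (2),
$$D(x,y)\le2\langle x-x_0,y_0-y\rangle\le\tfrac12\|(x+y_0)-(x_0+y)\|^2\le Ch^2(1+|i-j|)^{2/d}.$$
Under the sorted matching of two batches, the mean of $|i-j|$ is the $\ell^1$ distance between the distribution functions of the two indices. It is thus at most $M\Delta_f$. Since $2/d\le1$, Jensen's inequality and (5) bound the regret by
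$$Ch^2(1+M\,\mathbb E\Delta_f)^{2/d}\le C(h^2+B^{-1/d}).$$
Let $h\to0$. ∎

## C Lower Bounds

**1. Consequences of small regret.**

Let $(\mu,\nu)$ be a regular pair on $\mathcal X$, with map $T=\nabla u$. Here we use the potentials $\phi=\|\cdot\|^2-2u$ and $\psi=\|\cdot\|^2-2u^*$, where $u^*$ is the convex conjugate. Their gap is bounded by $C$ on $\mathcal X^2$, and (5) still holds. The map $T^{-1}$ is $2$-Lipschitz. The function $u^*$ is $\frac23$-strongly convex, so
$$D(x,y)\ge\tfrac23\|y-Tx\|^2. \tag{6}$$

Fix $f\in\mathcal I$, and write $X=X^f_\mu$ and $Y=X^f_\nu$. Let $0<\eta\le1/4$, and divide $I=[\eta,1-\eta]$ into consecutive intervals $I_1,\dots,I_N$ of equal length $b$. Define
$$\mathcal E=\frac1b\iint_{s,t\in I,\ |s-t|\le2b}\|Y(t)-TX(s)\|^2\,ds\,dt .$$

**Lemma C.1.** *(i) If $\frac1{16}\sqrt{\eta/B}\le b\le\frac18\sqrt{\eta/B}$, then $J_B(\mu,\nu;f)-\mathrm{OT}_2^2(\mu,\nu)\ge c\sqrt\eta\,\mathcal E$.*

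*(ii) If $2b\le\tau\le\eta$, then the supremum in the definition of $\mathcal T_\tau$ is at least $\mathcal E/6-C\tau$.*

*Proof.* (i) The $i$-th of $B$ uniform order statistics has density $B\,\beta_s(i-1)$ at $s$, where $\beta_s$ is the binomial law with parameters $B-1$ and $s$. By (5), the regret equals
$$\iint D(X(s),Y(t))\,k_B(s,t)\,ds\,dt,\qquad k_B(s,t)=B\sum_i\beta_s(i)\beta_t(i).$$
For $s,t\in I$ with $|s-t|\le2b$,
$$\mathrm{KL}(\beta_s\|\beta_t)\le \frac{B(s-t)^2}{t(1-t)}\le\frac18 .$$
Pinsker's inequality gives $\mathrm{TV}(\beta_s,\beta_t)\le1/4$. By Chebyshev's inequality, $\beta_s$ gives mass at least $3/4$ to a set of at most $3\sqrt B$ integers. On that set, $\min(\beta_s,\beta_t)$ has mass at least $1/2$. Cauchy–Schwarz now yields $k_B(s,t)\ge\sqrt B/12$. Apply (6).

(ii) For $0\le\sigma\le2b$, form $\mu_\sigma$ by deleting the part of $\mu$ with ranks in $(0,\sigma)$ and doubling the part with ranks in $(1-\sigma,1)$. Then $\mathrm{TV}(\mu_\sigma,\mu)=\sigma$, and $X^f_{\mu_\sigma}(t)=X(t+\sigma)$ for almost every $t<1-2\sigma$.

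Coupling $\mu_\sigma$ maximally with $\mu$ and then applying $T$ gives a coupling of $(\mu_\sigma,\nu)$ with $\int D\le C\sigma$. The excess cost of $f$ on this pair is therefore at least
$$\int_0^{1-2\sigma}D(X(t+\sigma),Y(t))\,dt-C\sigma .$$
The range of integration contains all $t\in I$ with $t+\sigma\in I$. Perturbing $\nu$ instead handles negative shifts. Average over shifts in $[-2b,2b]$ and apply (6). ∎

**Lemma C.2.** *We have $\int_I\|Y-TX\|^2\le9\mathcal E$. Moreover, there are points $\bar x_1,\dots,\bar x_N\in\operatorname{supp}\mu$ with*
$$\sum_i\int_{I_i}\|X-\bar x_i\|^2\le4\mathcal E,\qquad b\sum_{i<N}\|\bar x_{i+1}-\bar x_i\|^2\le8\mathcal E .$$

*Proof.* For $t,t',t''\in I_i$, write
$$Y(t)-TX(t)=[Y(t)-TX(t')]+[TX(t')-Y(t'')]+[Y(t'')-TX(t)].$$
Square, average over $t'$ and $t''$, integrate over $t$, and sum over $i$. This gives the first claim.

Choose $t_i\in I_i$ with $Y(t_i)\in\operatorname{supp}\nu$ at which the integral over $s$ in $\mathcal E$ is at most its average on $I_i$. Put $\bar x_i=T^{-1}Y(t_i)$. With $I_{N+1}=\emptyset$, we obtain
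$$\sum_i\int_{I_i\cup I_{i+1}}\|X-\bar x_i\|^2\le4\mathcal E .$$
This contains the second claim. For the third, integrate $\|\bar x_{i+1}-\bar x_i\|^2\le2\|X-\bar x_i\|^2+2\|X-\bar x_{i+1}\|^2$ over $I_{i+1}$ and sum. ∎

*Proof of the lower bound in Proposition 3.5.* Take $\eta=1/4$ and $b$ as in Lemma C.1(i). Let $\varrho$ be a small multiple of $b^{1/d}$, depending on the density bound. The $N\le1/b$ balls of radius $\varrho$ around the $\bar x_i$ then have total $\mu$-mass at most $1/4$. Since $|I|=1/2$, Lemma C.2 gives $4\mathcal E\ge\varrho^2/4$. Apply Lemma C.1(i). ∎

**2. An optimal map with horseshoe dynamics.**

Fix $n\ge2$, and put $g=1/n$ and $\lambda=(1-g)/2\ge1/4$. Let $\sigma_0(t)=\lambda t$ and $\sigma_1(t)=1-\lambda+\lambda t$. Define
$$\mathcal K_l=\bigcup_{i_1,\dots,i_l\in\{0,1\}}\sigma_{i_1}\circ\cdots\circ\sigma_{i_l}([0,1]).$$
The indices $i_1,\dots,i_l$ are the first $l$ *digits* of a point. The $2^l$ intervals have total length $(1-1/n)^l$ and are at least $g\lambda^{l-1}$ apart.

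**Step 1: Moving digits.** For $0\le k<dn$, let $i(k)=2+(k\bmod(d-1))$. For $s\in\{0,1\}$, define $H_k$ on the box $Q_s=\sigma_s([0,1])\times[0,1]^{d-1}$ by applying $\sigma_s^{-1}$ to coordinate $1$ and $\sigma_s$ to coordinate $i(k)$. Thus $H_k$ moves the leading digit of coordinate $1$ to the front of coordinate $i(k)$. It is injective and preserves volume. Set
$$E_0=\mathcal K_{(d+1)n}\times\mathcal K_n^{d-1},\qquad E_{k+1}=H_k(E_k).$$
Each of $E_0,\dots,E_{dn}$ is a product of sets $\mathcal K_l$ with $l\ge n$, and has volume $(1-1/n)^{2dn}\ge4^{-2d}$.

**Step 2: Factoring $H_k$ into gradient maps.** Deform $Q_0$ and $Q_1$ in three phases, moving the endpoints of their sides linearly.

1. Move side $i(k)$ of $Q_1$ from $[0,1]$ to $[2,3]$.
2. Stretch the first side of both boxes to $[0,1]$.
3. Move the sides $[0,1]$ and $[2,3]$ in coordinate $i(k)$ to $\sigma_0([0,1])$ and $\sigma_1([0,1])$.

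Throughout, the boxes stay in $[0,3]^d$, have side lengths in $[1/4,1]$, and are at least $g$ apart.

Divide the motion into $m$ equal time steps. In each step, map each box onto its next position by the coordinatewise increasing affine map. These $m$ maps compose to $H_k$. On each box, a step has the form $\mathrm{id}+\nabla p_s$, where $p_s$ is a quadratic polynomial with coefficients $O(1/m)$.

Multiply $p_s$ by a smooth cutoff that equals one near its box, is supported within $g/3$ of it, and has $C^2$ norm $O(g^{-2})$. Adding the two products gives a smooth function $\zeta$, supported in $[-1,4]^d$, with $\|\nabla^2\zeta\|\le C/(mg^2)$. Take $m=C_1n^2$, with an integer $C_1$ depending only on $d$, so that this bound is at most $1/4$.

Doing this for every $k$ gives $L=dnm$ maps $T_j=\mathrm{id}+\nabla\zeta_j$, for $0\le j<L$. Let $\hat\rho_0$ be uniform on $E_0$, and let $\hat\rho_{j+1}=(T_j)_\#\hat\rho_j$. These measures have densities at most $C$, and $\hat\rho_{km}$ is uniform on $E_k$.

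**Step 3: Assembling one map.** Let $r=r_n=c_0n^{-5}$. Choose points $o_j=o_0+10jr\,\mathbf e_1$ on the first axis, for $0\le j\le L$. Let $\rho_{n,j}$ be the image of $\hat\rho_j$ under $z\mapsto o_j+rz$, and call its support *layer $j$*.

Place these rows of layers, for $n=2,3,\dots$, one after another along the first axis, leaving a gap of $50r_n$ after row $n$. Since $L_n=O(n^3)$, all rows fit in $\mathcal X$ if $c_0$ is small.

Choose $\Theta:\mathbb R\to\mathbb R$ so that $\Theta'=10r_n$ along row $n$ and $\Theta'$ is $\frac14$-Lipschitz. Linear interpolation across the gaps achieves this. Define
$$u(x)=\tfrac12\|x\|^2+\Theta(x_1)+\sum_n\sum_{j<L_n}r_n^2\,\zeta_{n,j}\Big(\frac{x-o_{n,j}}{r_n}\Big).$$
The terms of the double sum have disjoint supports, so $\nabla u-\mathrm{id}$ is $\frac12$-Lipschitz. On layer $j<L$, the map $T=\nabla u$ satisfies $T(o_j+rz)=o_{j+1}+rT_jz$.

Let $w_n$ be proportional to $n^{-5d}$, with $\sum_nw_nL_n=1$, and set
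$$\mu^\star=\sum_nw_n\sum_{j=0}^{L_n-1}\rho_{n,j},\qquad\nu^\star=\sum_nw_n\sum_{j=1}^{L_n}\rho_{n,j}.$$
Then $T_\#\mu^\star=\nu^\star$. Both densities are bounded because $w_n/r_n^d$ is constant. The pair is therefore regular.

**3. Counting itineraries.**

**Lemma C.3.** *For the pair $(\mu^\star,\nu^\star)$, every $f\in\mathcal I$, every $n\ge2$, and $\eta=w_n/8$,*
$$\mathcal E\ge c\,n^{-C}\min\{4^{-n},\,b\,2^{dn}\}.$$

*Proof.* We work in row $n$ and drop the index $n$ and the stars. Put $\epsilon=g\lambda^n/(4m)$. Since $\lambda^n\ge2^{-n}/4$, we have $w(\epsilon r)^2\ge cn^{-C}4^{-n}$. We may therefore assume
$$\mathcal E\le w(\epsilon r)^2/52. \tag{7}$$

**Step 1: The order has few crossings.** Let $A$ consist of the points in the layers $km$, $0\le k<dn$, whose first local coordinate has leading digit $1$. It is at distance at least $gr$ from the rest of $\operatorname{supp}\mu$. With the points of Lemma C.2, define $\Lambda(t)=\mathbf 1_A(\bar x_i)$ for $t\in I_i$.

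By that lemma, $\Lambda$ differs from $\mathbf 1_A\circ X$ on a subset of $I$ of measure at most $4\mathcal E/(gr)^2$. Its number of jumps $Q$ satisfies
$$Q\le\frac{8\mathcal E}{b\,(gr)^2}. \tag{8}$$

**Step 2: Half of the orbits are accurate.** Let $U=F^f_\mu\circ f$ and $S=Y\circ U$. Under $\mu$, the rank $U$ is uniform, $X\circ U=\mathrm{id}$ almost surely, and $S$ has law $\nu$. The map $S$ preserves the order defined by $f$.

Let $Z$ be the set of points $x$ for which
$$U(x)\notin I,\qquad\text{or}\quad\|Sx-Tx\|\ge\epsilon r,\qquad\text{or}\quad\Lambda(U(x))\ne\mathbf 1_A(x).$$
Include in $Z$ the null set where $Sx$ is undefined or lies outside $\operatorname{supp}\nu$. By Lemma C.2, (7), and $\epsilon\le g$,
$$\mu(Z)\le2\eta+13\mathcal E/(\epsilon r)^2\le w/2 .$$

Draw $x_0\sim\rho_0$ and iterate $x_{j+1}=Sx_j$ until the orbit meets $Z$. We claim that, for $j\le L$, the law of $x_j$ restricted to the event $x_0,\dots,x_{j-1}\notin Z$ is at most $\rho_j$.

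Suppose this holds for some $j<L$. Since $\rho_j\le\mu/w$, the next restricted law is at most $\nu/w$. It is concentrated on layer $j+1$, because all other layers are farther than $\epsilon r$ from that layer. There $\nu/w=\rho_{j+1}$, which proves the claim.

The probability of meeting $Z$ before time $L$ is thus at most $\sum_{j<L}\rho_j(Z)\le\mu(Z)/w\le1/2$. Call the remaining orbits *good*.

**Step 3: Good orbits have many itineraries.** On a good orbit, put $z_j=(x_j-o_j)/r$. Then $z_j\in\operatorname{supp}\hat\rho_j$ and $\|z_{j+1}-T_jz_j\|<\epsilon<g$. Hence the orbit stays in the same moving box during the $m$ steps that form $H_k$. Compositions of consecutive affine maps along that box are $4$-Lipschitz, since all side lengths lie in $[1/4,1]$. It follows that
$$\|z_{(k+1)m}-H_kz_{km}\|\le4m\epsilon=g\lambda^n .$$
Both points lie in $E_{k+1}$, so they have the same first $n$ digits in every coordinate.

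Define the *itinerary* by $s_k=\mathbf 1_A(x_{km})$, for $0\le k<dn$, and put $k_*=(d-1)n$. The itinerary determines the first $n$ digits of every coordinate of $z_{k_*m}$:

- In coordinate $1$, these digits reach the leading position one at a time. They are $s_{k_*},\dots,s_{k_*+n-1}$.
- In coordinate $i\ge2$, they are the $n$ symbols $s_k$ with $k<k_*$ and $i(k)=i$, in reverse order.

Each choice of these $dn$ digits has $\hat\rho_{k_*m}$-probability $2^{-dn}$. By Step 2, the good orbits with a given itinerary have probability at most $2^{-dn}$. Good orbits therefore realize at least $2^{dn-1}$ itineraries.

**Step 4: Order preservation allows few itineraries.** On a good orbit, $s_k=\Lambda(U(x_{km}))$. Each rank $U(x_{km})$ is nondecreasing in $f(x_0)$. As $f(x_0)$ increases through good starting points, each $s_k$ thus changes at most $Q$ times. Hence
$$2^{dn-1}\le1+dnQ .$$
Together with (8), this gives $\mathcal E\ge cn^{-C}b\,2^{dn}$. ∎

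*Proof of the lower bounds in Theorems 3.3 and 3.4.* For mini-batches, let $n\ge2$ be the least integer with $2^{(d+2)n}\ge\sqrt B$. Take $\eta=w_n/8$, and choose $b$ in the range of Lemma C.1(i) with $(1-2\eta)/b$ an integer. Then
$$b\,2^{dn}\ge c\sqrt\eta\,4^{-n},\qquad4^{-n}\ge cB^{-1/(d+2)},\qquad n\le C\log B .$$
Lemmas C.1(i) and C.3 give the claimed bound for every $f$.

For transfer, let $n\ge2$ be the least integer with $2^{(d+2)n}\ge1/\tau$. If $\tau$ is small, then $\tau\le\eta=w_n/8$, and we can choose $b\in[\tau/4,\tau/2]$. Lemmas C.1(ii) and C.3 give
$$\mathcal T_\tau(\mu^\star,\nu^\star)\ge c\,\tau^{2/(d+2)}\big(\log(1/\tau)\big)^{-C}-C\tau .$$
The last term is negligible for small $\tau$. The remaining values of $\tau$ follow from monotonicity of $\mathcal T_\tau$, after decreasing $c$. ∎

## D Smooth and Noisy Slicers

*Proof of Proposition 3.6.* Denote the three infima by $j_a,j_b,j_c$. Clearly $j_c\le j_b$.

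Given $f\in\mathcal I$, choose positive multiples $f_k$ of functions in the continuous class with $f_k\to f$ almost everywhere for $\mu+\nu$. The values of $f$ within each batch are almost surely distinct, so $f_k$ eventually induces the same two orders. Positive scaling does not change an order. Dominated convergence gives $j_b\le j_a$.

Now take a noisy slicer, and let $\Lambda$ be the law of its score under $(\mu+\nu)/2$. Replace each score $s$ by $\Lambda((-\infty,s))+\xi'\Lambda(\{s\})$, with a fresh uniform $\xi'\in[0,1]$. This implements random tie-breaking and otherwise preserves the order almost surely. The new score lies in $[0,1]$ and has density at most $2$ under each of $\mu$ and $\nu$.

Divide $[0,1]$ into $k$ equal intervals and $\mathcal X$ into cubes of side $1/k$. On each cube, purify the probabilities that the score falls in the $k$ intervals. Set $f=i+\iota$ on the sets assigned to interval $i$.

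Under either measure, the pair consisting of the cube and the interval index has the same law for $f$ as for the noisy slicer. Couple the batches so that these pairs agree. Except with probability $O(B^2/k)$, the indices within each batch are distinct, and the two matching costs then differ by $O(1/k)$. Letting $k\to\infty$ gives $j_a\le j_c$. ∎

*Proof of Corollary 3.7.* Put $\delta=\tau^{2/(d+4)}$ and $a=\max\{\tau/\delta,B^{-1/2}\}\le1$. Let $\mu^\delta$ denote the law of $(1-\delta)x+\delta\xi$, where $x\sim\mu$ and $\xi$ is independent and uniform on $\mathcal X$. This measure is atomless and supported in $\mathcal X$.

Uniform measures on two cubes of side $\delta$ that differ by a translation $v$ are within $\sqrt d\,\|v\|/\delta$ in total variation. Hence
$$\mathrm{TV}(\mu^\delta,\mu'^\delta)+\mathrm{TV}(\nu^\delta,\nu'^\delta)\le\sqrt d\,\tau/\delta .$$

Apply Theorem 3.2 to $(\mu^\delta,\nu^\delta)$ and $a$, obtaining a slicer $f_0$ and a gap $D$. Define $f(x,\xi)=f_0((1-\delta)x+\delta\xi)$. The perturbed batches are samples from $\mu'^\delta$ and $\nu'^\delta$. By the last display and [14], their rank discrepancy from $(\mu^\delta,\nu^\delta)$ satisfies $\mathbb E\Delta_{f_0}^2\le Ca^2$.

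The expected gap of their sorted matching is therefore at most $C\omega(a)$. By weak duality, its expected cost is at most $\mathrm{OT}_2^2(\mu'^\delta,\nu'^\delta)+C\omega(a)$. Removing the noise changes both the matching cost and the optimal cost by at most $C\delta\le C\omega(a)$. ∎
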